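# Every Neuron Is Shared: A Depth Dichotomy for Bound Neurons and Neuron Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuron-wise learning rates aim to protect a federated model from label skew by slowing the neurons of the classes that a client does not hold. This presupposes that a well-trained network gives each class neurons of its own, a picture supported by two-layer theory. We prove that the picture reverses when a third layer is added. We study global minimizers of cross-entropy with weight decay for ReLU networks of unlimited width on $C$ orthonormal class inputs, which is the deep unconstrained features model. At depth two, each neuron is known to fire on exactly one class. At any fixed depth $L\ge3$, with weight decay at its natural scale, we show that **every** neuron of **every** minimizer spreads its activation over $\Omega(C/\log^{L-1}C)$ classes. Moreover, all but an arbitrarily small share of each hidden layer's weight lies on neurons that fire on $\Omega(C)$ classes. An averaged version holds for approximate minimizers on separable, well-spread data. Consequently, depth creates neuron drift even between orthogonal classes, and no neuron-wise learning rate can let a neuron beyond the first layer learn without drifting.

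**Keywords:** Federated Learning; Neuron Drift; Neural Collapse; Polysemanticity

## 1 Introduction

Federated learning (FL) trains one model on data that remain with many clients [15]. When clients hold different classes, local training can damage the model on the classes that a client never sees. The standard remedies regularize or correct the local update as a whole [12, 14].

Wang et al. [19] proposed to examine individual neurons instead. Using neural collapse, they argued that an optimal network has *bound neurons* for each class. They called the disturbance of these neurons by other clients *neuron drift*, and designed FedNLR to limit it through neuron-wise learning rates. Their analysis of drift covers two layers, and they left deeper networks open. The underlying question is whether an optimal deep classifier divides its neurons among the classes at all.

We show that it does not when the classes are many. This holds even in the setting most favorable to such a division, with orthogonal inputs and an unlimited supply of neurons.

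The cause is an economy of scale. At depth two, the weight penalty is linear in the size of the logits, and a private path for each class is optimal. At depth three or more it is concave, and about $\log C$ shared paths are far cheaper. This comparison alone does not constrain any given neuron of a minimizer. To do so, we combine an information-theoretic bound with two operations on the network: resetting one class, and rebuilding the classifier without its selective neurons. The contributions are:

- We prove that at depth $L\ge3$ every hidden neuron of every minimizer is shared by $C/\operatorname{polylog}(C)$ classes (Theorem 1). At depth two the number is one.
- We prove that neuron drift occurs in every layer after the first, and bound it from below for all neuron-wise learning rates (Theorem 2).
- We prove that almost all weight lies on neurons that fire on a constant fraction of the classes, which is the largest possible order (Theorem 3). We extend an averaged form to non-orthogonal data and approximate minimizers (Theorem 4).

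## 2 Related Work

**Neural Collapse.** Collapse [17] is usually analyzed by treating features as free variables [8]. With nonnegative features and one classifier layer, the optimal class features are orthogonal [3]. Súkeník, Lampert and Mondelli [18] showed that deep collapse is suboptimal under the square loss, by constructing a better solution of rank $\Theta(\sqrt C)$. Garrod and Keating [9] proved suboptimality under cross-entropy for linear layers, and for ReLU layers under a technical assumption. Garrod, Keating and Thrampoulidis [10] described optimal configurations for linear layers at large depth, under structural restrictions. These works identified the low-rank bias that also drives our results.

**Class Selectivity.** Experiments show that selectivity is a poor predictor of a neuron's importance [16]. Neurons that respond to many unrelated inputs have been attributed to a shortage of dimensions [7] or to accidents of training [13]. Conversely, specialized neurons have been shown to emerge in networks with one hidden layer on clustered data [1].

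The works closest to ours are [9, 10, 18]. They exclude one geometry or describe the logits, and either conclusion is compatible with some classes keeping private neurons. To our knowledge, the theorems below are the first to force sharing on each neuron of an optimal deep ReLU classifier without any limit on width.

## 3 Problem Formulation and Preliminaries

**Problem Formulation.** The clients jointly hold $N$ samples $(x_i,y_i)\in\mathbb R^d\times[C]$ from $C\ge2$ classes of equal size. With $\sigma$ the ReLU, a network of depth $L$ computes
$$\mathbf h_0=x,\qquad \mathbf h_l=\sigma(W_l\mathbf h_{l-1})\quad(1\le l\le L-1),\qquad z=W_L\mathbf h_{L-1}.$$
Let $\mathcal L$ be the average cross-entropy of the logits $z$. The objective is
$$F=\mathcal L+\frac\lambda2\sum_{l=1}^L\|W_l\|_F^2,\qquad \lambda=\lambda_0(dC)^{-1/L}.\tag{1}$$
A *minimizer* minimizes $F$ over all weights and all finite hidden widths $M_l$.

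**Basics of minimizers.** Neuron $m$ of hidden layer $l$ has activation $h_{l,m}$, incoming weights $\mathbf w_{l,m}$ and outgoing weights $\mathbf v_{l,m}$. Rescaling a neuron shows that $\|\mathbf w_{l,m}\|=\|\mathbf v_{l,m}\|$ at a minimizer. Hence all layers have the same Frobenius norm $R$. A neuron of a minimizer that never fires has zero weights, and we discard it.

Minimizers exist. For $l=L-1,\dots,1$, balance the neurons of layer $l$ and apply Carathéodory's theorem to their contributions to the next layer. This gives $M_l\le NM_{l+1}+1$, with $M_L=C$, without increasing $F$. At bounded widths, $F$ is continuous and coercive.

**The orthonormal model.** Except in Theorem 4 and its supporting lemmas, we take $N=d=C$ and let $x_c$ be the $c$-th standard basis vector. We write $\mathbf h_l(c)$ for the activations on $x_c$. The columns of $W_1$ act as free features, so this is the deep unconstrained features model [9, 18] with nonnegative features.

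One sample per class is no real restriction. With $n$ orthonormal samples per class and $d=nC$, the objective separates over the columns of $W_1$. Choosing any one column from each class and copying it to its classmates therefore preserves optimality. After rescaling the layers, each such choice is a minimizer of the one-sample model with the same $\lambda_0$.

Fix $L\ge3$ and $B\ge1$. The letter $K$ denotes constants depending only on $L$ and $B$, which may change between occurrences. Put $r=\log C$ and $S=R^L/C$, so that $\lambda R^2=\lambda_0S^{2/L}$.

**Lemma 1.** *There is $\lambda_*\in(0,1]$, depending only on $L$ and $B$, such that if*
$$C^{-B}\le\lambda_0\le\lambda_*,\tag{2}$$
*then every minimizer satisfies*
$$F\le\min\{K\lambda_0r,\ r/2\},\qquad r/L\le S^{2/L}\le Kr.\tag{3}$$
*If $\lambda_0>1$, the only minimizer is the zero network.*

The proof is in Appendix A. Thus (2) reaches, up to a constant factor, the largest weight decay at which anything is learned.

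## 4 Neuron Sharing

In [19], a neuron is bound to a class if it responds more to that class than to any other. A slight preference meets this definition. For learning rates to separate the classes, however, the response must be concentrated, so we measure concentration directly.

**Definition 1.** *The firing rate $q_{l,m}$ of a neuron is the fraction of samples on which it is positive. In the orthonormal model, its mean activation and its effective number of classes are*
$$\bar h_{l,m}=\frac1C\sum_ch_{l,m}(c),\qquad n_{l,m}=\frac{\sum_ch_{l,m}(c)}{\max_ch_{l,m}(c)}.$$

We always have $1\le n_{l,m}\le Cq_{l,m}$.

**Example 1 (depth two).** Let $L=2$ and $\lambda_0<\sqrt{1-1/C}$. Dang et al. [3, Theorem 4.1] prove that at width at least $C$, every minimizer has nonzero, pairwise orthogonal features $\mathbf h_1(c)$. Nonnegative orthogonal vectors have disjoint supports. So $n_{1,m}=1$ for every neuron, and every class has private neurons.

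A gradient step on the loss of $x_c$ changes only column $c$ of $W_1$, and adds a multiple of $\mathbf h_1(c)$ to each row of $W_2$. The activations and logits on all other classes are unchanged, so there is no drift.

With one more layer and many classes, no private neuron survives.

**Theorem 1.** *Let $L\ge3$ and assume (2). Every neuron in every hidden layer of every minimizer satisfies*
$$n_{l,m}\ge\rho C,\qquad\text{where }\rho=\frac{\lambda_0^3}{K(\log C)^{L-1}}.\tag{4}$$

*Proof.* Let $\mathbf u_c=W_1x_c$, let $\mathbf a_c$ be row $c$ of $W_L$, and let $\ell_c$ be the loss on $x_c$. Let $p_c(b)$ be the softmax probability of class $c$ on input $x_b$.

*Step 1: no class is expensive.* Fix $c$. Replace $\mathbf u_c$ by zero and $\mathbf a_c$ by the mean $\bar{\mathbf a}$ of the other rows. The loss on $x_c$ becomes $r$. On $x_b$ with $b\ne c$, convexity shows that the new exponentiated logit of class $c$ is at most the mean of the other $C-1$. The loss on $x_b$ therefore changes by at most
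$$\log(1-p_c(b))+\log\frac C{C-1}\le-p_c(b)+\frac1{C-1}.$$
By (3), $\frac{C\lambda}2\|\bar{\mathbf a}\|^2\le\lambda R^2\le2F/L\le r/3$. Since $CF$ cannot decrease,
$$\ell_c+\sum_{b\ne c}p_c(b)+\frac{C\lambda}2\left(\|\mathbf u_c\|^2+\|\mathbf a_c\|^2\right)\le r+1+\frac r3\le\beta:=3r.\tag{5}$$
In particular, all $\|\mathbf u_c\|$ and $\|\mathbf a_c\|$ are at most $Q:=\sqrt{2\beta/(C\lambda)}$.

*Step 2: a neuron has little influence on any one class.* Fix a neuron of layer $l$, drop its indices, and let $\omega=\|\mathbf w\|=\|\mathbf v\|$. If $l\ge2$, its inputs have norm at most $H:=QR^{l-2}$, so $h(b)\le\omega H$ for all $b$. We claim that $\ell_b$ is $\Lambda$-Lipschitz as a function of $h(b)$, where
$$\Lambda=\begin{cases}2Q\omega R^{L-2-l},&l\le L-2,\\ Q^2\omega H,&l=L-1.\end{cases}$$
Cross-entropy is 2-Lipschitz in the maximum norm of the logits, so the first case follows by multiplying the norms downstream. In the second case, stationarity in $W_L$ gives
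$$C\lambda v_c=(1-p_c(c))h(c)-\sum_{b\ne c}p_c(b)h(b).$$
Both terms lie in $[0,\beta\omega H]$ by (5). Hence $2\|\mathbf v\|_\infty\le Q^2\omega H$, as claimed.

Now replace $\mathbf w$ by $\mathbf w-\xi$. The saving in penalty cannot exceed the increase in loss, so for every $\xi$,
$$\lambda\left(\langle\mathbf w,\xi\rangle-\frac{\|\xi\|^2}2\right)\le\frac\Lambda C\sum_b\big|\sigma(\langle\mathbf w-\xi,\mathbf h_{l-1}(b)\rangle)-h(b)\big|.\tag{6}$$

*Step 3: a neuron must serve many classes.* Taking $\xi=s\mathbf w$ and $s\downarrow0$ in (6) gives $\bar h\ge\lambda\omega^2/\Lambda$.

Suppose $l=1$. Taking $\xi=sx_c$ with $h(c)>0$ and $s\downarrow0$ gives $h(c)\le\Lambda/(C\lambda)$. Therefore
$$\frac{\bar h}{\max_ch(c)}\ge\frac{C\lambda^2\omega^2}{\Lambda^2}=\frac{(\lambda R^2)^3}{8\beta S^2}.$$
For $l\ge2$, substitution gives
$$\frac{\lambda\omega}{\Lambda H}=\frac{(\lambda R^2)^2}{4\beta S}\quad(l\le L-2),\qquad \frac{\lambda\omega}{\Lambda H}=\frac{(\lambda R^2)^3}{4\beta^2S^2}\quad(l=L-1).$$
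By (3), $\lambda R^2\ge\lambda_0r/L$ and $S\le Kr^{L/2}$. All three expressions are thus at least $\rho$, for a suitable constant in (4). This settles $l=1$. For $l\ge2$ it yields
$$\frac{\lambda\omega}\Lambda\ge\rho H,\qquad \bar h\ge\rho\omega H\ge\rho\max_ch(c).\tag{7}$$
The last inequality is (4). $\square$

For fixed $\lambda_0$, no class accounts for more than an $O(\log^{L-1}C/C)$ share of any neuron's total activation. The proof adds no neurons, and Lemma 1 uses a comparison network of width $O(\log C)$. So the theorem also holds for minimizers at any prescribed widths $M_l\ge K\log C$.

## 5 Neuron Drift under Neuron-wise Learning Rates

Suppose that a client receives a minimizer and takes a gradient step on the loss of $x_c$, with an arbitrary learning rate for each neuron. The incoming weights of a neuron in layer $l$ change by $\Delta\mathbf w=s\,\mathbf h_{l-1}(c)$, where the learning rate affects only the scalar $s$. As in [19], we measure the effect of this change with the neuron's inputs held fixed:
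$$\Delta^{\rm pre}(b)=\langle\Delta\mathbf w,\mathbf h_{l-1}(b)\rangle,\qquad \Delta^{\rm act}(b)=\sigma(\langle\mathbf w+\Delta\mathbf w,\mathbf h_{l-1}(b)\rangle)-h(b).$$
The values at $b=c$ are the intended update, and the others are drift.

**Theorem 2.** *Under the conditions of Theorem 1, the following hold for every class $c$ and all neuron-wise learning rates.*

*(a) For every neuron in layers $2,\dots,L$, including the output neurons,*
$$\frac1C\sum_b|\Delta^{\rm pre}(b)|\ge\rho\,|\Delta^{\rm pre}(c)|.$$

*(b) For every neuron in layers $2,\dots,L-1$ with $h(c)\ge\bar h$,*
$$\frac1C\sum_b|\Delta^{\rm act}(b)|\ge\frac{\rho^2}2\,|\Delta^{\rm act}(c)|.$$

*Proof.* Let $g_b=\langle\mathbf h_{l-1}(c),\mathbf h_{l-1}(b)\rangle\ge0$, so that $\Delta^{\rm pre}(b)=sg_b$. Theorem 1 for layer $l-1$ gives
$$\frac1C\sum_bg_b=\sum_mh_{l-1,m}(c)\,\bar h_{l-1,m}\ge\rho g_c,$$
which is (a).

Let $G(s)$ be the left side of (b). By (7) and $h(c)\ge\bar h$,
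$$\lambda h(c)/\Lambda\ge\rho^2H^2\ge\rho^2g_c.$$
For $-h(c)/g_c\le s<0$, apply (6) with $\xi=|s|\mathbf h_{l-1}(c)$ to get
$$G(s)\ge\frac{\lambda|s|h(c)}{2\Lambda}\ge\frac{\rho^2}2|s|g_c=\frac{\rho^2}2|\Delta^{\rm act}(c)|.\tag{8}$$
As $s$ decreases further, $|\Delta^{\rm act}(c)|$ stays equal to $h(c)$ and $G(s)$ does not decrease.

Finally, dividing (8) by $|s|$ and letting $s\uparrow0$ gives $\frac1C\sum_{b:h(b)>0}g_b\ge\rho^2g_c/2$. For $s>0$ we have $\Delta^{\rm act}(b)=sg_b$ whenever $h(b)>0$, so (b) holds in this case too. $\square$

For fixed $\lambda_0$ and large $C$, the term $b=c$ is negligible in both bounds. The total drift on the other classes then exceeds the intended update by a factor $C/\operatorname{polylog}(C)$, whereas in Example 1 it is zero. In the layers it covers, part (b) includes every neuron bound to $c$ in the sense of [19], and these are the neurons that FedNLR is meant to accelerate. The drift theorem of [19] needs positively correlated inputs. Here the inputs are orthogonal, and the correlation is created by the network.

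Sharing also weakens the signal from which FedNLR sets its rates, namely a neuron's mean activation on the local data. Suppose that a client holds $T$ uniformly random classes. At depth two, this local mean is zero with probability $1-T/C$. At depth $L\ge3$, it has expectation $\bar h$ and variance at most $\bar h\max_ch(c)/T\le\bar h^2/(\rho T)$. Once $T\gg1/\rho$, most clients therefore measure nearly the same value for that neuron.

## 6 Theoretical Analysis of Firing Rates

Theorem 1 admits no exceptional neurons, but it loses logarithmic factors and powers of $\lambda_0$. For firing rates, both losses disappear if a small share of the weight may be exceptional.

**Theorem 3.** *Let $L\ge3$. For every $\delta>0$ there is $\varepsilon>0$, depending only on $\delta$, $L$ and $B$, such that under (2), every hidden layer of every minimizer satisfies*
$$\sum_{m:\ q_{l,m}\le\varepsilon}\|\mathbf w_{l,m}\|^2\le\delta\,\|W_l\|_F^2.$$

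The threshold $\varepsilon$ does not depend on $C$ or $\lambda_0$. Neurons have to be counted by weight, because splitting a neuron into smaller copies leaves $F$ unchanged. The proof is in Appendix B.

We next drop both orthogonality and exact optimality.

**Assumption 1 (Separability).** *We have $N\le C^B$ and $\|x_i\|\le1$. For some $\gamma\in(0,1]$, there are vectors $\nu_c$ of norm at most one with $\langle\nu_{y_i}-\nu_c,x_i\rangle\ge\gamma$ for all $i$ and all $c\ne y_i$.*

**Assumption 2 (Bounded Covariance).** *The empirical covariance $\Sigma$ of the inputs has operator norm $\|\Sigma\|\le\kappa/d$.*

The orthonormal model satisfies both with $\gamma=\kappa=1$. The assumptions also allow variation within classes, and dimensions far below $C$.

**Theorem 4.** *Let $L\ge3$ and $\alpha\ge1$, and let Assumptions 1 and 2 hold. There are $\lambda_{**},q_*>0$, depending only on $L,B,\gamma,\kappa,\alpha$, with the following property. If $C^{-B}\le\lambda_0\le\lambda_{**}$, then every network with $F\le\alpha\min F$ satisfies*
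$$\sum_m\|\mathbf w_{l,m}\|^2q_{l,m}\ge q_*\|W_l\|_F^2\qquad(2\le l\le L-1).$$

A private neuron has firing rate at most $1/C$. So for large $C$, even one of these layers made of private neurons prevents a network from being within a factor $\alpha$ of optimal. The proof is in Appendix A.

## 7 Conclusion

Whether an optimal classifier gives each class its own neurons depends on depth. In the orthonormal model it does so exactly at depth two. From depth three on, with many classes, every neuron is shared and almost all weight is shared by a constant fraction of the classes. Neuron-wise learning rates can then reduce a neuron's drift only together with its learning.

The results concern global or near-global minimizers of cross-entropy with weight decay, and training may stop at other points, including collapsed ones [9]. The constants depend on depth, so the bounds are informative only for large $C$. Theorem 2 concerns activations rather than accuracy, and it does not contradict the empirical gains reported in [19]. Whether every neuron, without exception, fires on $\Omega(C)$ classes remains open.

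## A Proofs of Lemma 1 and Theorem 4

### A.1 Lemmas

Let $i$ be a uniformly random sample index. An *observation* is a random variable $Y$ jointly distributed with $i$, and its *cost* is the mutual information $I(i;Y)$. A *refinement* of $Y$ is an observation that includes $Y$. For a random vector $\mathbf f$, put
$$D(\mathbf f\mid Y)=\mathbb E\|\mathbf f-\mathbb E[\mathbf f\mid Y]\|^2.$$
Let $\psi(q)=\min\{1,2q\log(e/q)\}$, with $\psi(0)=0$. On $[0,1]$ this function is continuous, nondecreasing, concave and at least $q$.

Reducing covariance through a cheap Gaussian observation is the idea of stochastic localization [6], in the form given in [5]. We combine it with soft thresholding [4].

**Lemma 2.** *Let $t>0$, and let $W$ be a matrix with rows $\mathbf w_m$.*

*(a) Let $\mathbf f$ be a square-integrable function of $(i,Y)$, and let $q_m=\Pr(\langle\mathbf w_m,\mathbf f\rangle>0)$. There is a refinement $Y'$, of additional cost at most $t$, with*
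$$D(W\mathbf f\mid Y')\le\frac{D(\mathbf f\mid Y)}{2t}\|W\|_F^2,\qquad D(\sigma(W\mathbf f)\mid Y')\le\frac{D(\mathbf f\mid Y)}{2t}\sum_m\|\mathbf w_m\|^2\psi(q_m).$$

*(b) Let $\mathbf f\ge0$ be a function of $i$ whose coordinates are each nonzero with probability at most $\varepsilon$. There is an observation $Y$ of cost at most $t$ with*
$$D(W\mathbf f\mid Y)\le\psi(\varepsilon)\|W\|_F^2\,\mathbb E\|\mathbf f\|^2/t.$$

*Proof.* Let $\mathbf g$ be an independent standard Gaussian vector.

(a) We may assume $s^2:=D(\mathbf f\mid Y)/(2t)>0$. Set $Y'=(Y,\mathbf f+s\mathbf g)$. The additional cost is at most
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(\mathbf f,s^2I)\,\|\,\mathcal N(\mathbb E[\mathbf f\mid Y],s^2I)\big)=t.$$
The estimator $W(\mathbf f+s\mathbf g)$ gives the first bound.

For the second, coordinates with $q_m=0$ vanish. Estimate each other coordinate by $\sigma(\langle\mathbf w_m,\mathbf f+s\mathbf g\rangle-\theta s\|\mathbf w_m\|)$, with $\theta\ge0$. Let $\xi=\langle\mathbf w_m,\mathbf g\rangle/\|\mathbf w_m\|$. In units of $s\|\mathbf w_m\|$, the error is at most $|\xi-\theta|$ when $\langle\mathbf w_m,\mathbf f\rangle>0$, and at most $(\xi-\theta)_+$ otherwise. Its mean square is therefore at most
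$$q_m(1+\theta^2)+\tfrac12(1-q_m)e^{-\theta^2/2}.$$
The better of $\theta=0$ and $\theta^2=2\log(1/q_m)$ bounds this by $\psi(q_m)$.

(b) Let $\zeta=W\mathbf f$ and $Y_s=\sqrt s\,\zeta+\mathbf g$. Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $Y_s$. Then $\mathbf g'=Y_s-\sqrt s\,\zeta'$ is standard Gaussian, and
$$D(\zeta\mid Y_s)=\mathbb E\langle\zeta,\zeta-\zeta'\rangle=s^{-1/2}\,\mathbb E\langle\zeta,\mathbf g'-\mathbf g\rangle=s^{-1/2}\,\mathbb E\langle\zeta,\mathbf g'\rangle.$$
For a standard normal $\xi$ and any event $\mathcal E$ of probability at most $\varepsilon$, the Gaussian tail bound gives $\mathbb E[\xi_+^2\mathbf 1_{\mathcal E}]\le\varepsilon\theta^2+e^{-\theta^2/2}$ for all $\theta\ge0$. Hence this expectation is at most $\psi(\varepsilon)$.

Expanding $\zeta$ over the columns of $W$ and applying Cauchy–Schwarz twice gives $\mathbb E\langle\zeta,\mathbf g'\rangle\le V$, where $V^2=\psi(\varepsilon)\|W\|_F^2\mathbb E\|\mathbf f\|^2$. We may assume $V>0$. The I-MMSE identity [11] states that $I(\zeta;Y_s)=\frac12\int_0^sD(\zeta\mid Y_{s'})\,ds'$. So the cost of $Y_s$ is at most $V\sqrt s$. Take $\sqrt s=t/V$. $\square$

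**Lemma 3.** *For every balanced dataset and every network of depth $L\ge3$,*
$$\log C-\mathcal L\le\frac L2P^{1/L},\qquad P=\frac{\|\Sigma\|}C\|W_1\|_F^2\|W_L\|_F^2\prod_{l=2}^{L-1}\sum_m\|\mathbf w_{l,m}\|^2\psi(q_{l,m}).$$

*Proof.* Since $\sigma$ is 1-Lipschitz, the total variance of $\mathbf h_1$ is at most $\|\Sigma\|\|W_1\|_F^2$. Start from the trivial observation and apply Lemma 2(a) to $\mathbf h_1,\dots,\mathbf h_{L-2}$ in turn. This gives an observation $Y$ of cost at most $(L-2)t$ with
$$\frac{\|W_L\|_F^2}C\,D(\mathbf h_{L-1}\mid Y)\le P(2t)^{2-L}.$$
For every probability vector $\pi$, we have $\log\sum_ce^{z_c}\ge\sum_c\pi_c(z_c-\log\pi_c)$. Take $\pi$ to be the conditional law of the label $y$ given $Y$. Its expected entropy is at least $\log C-(L-2)t$, so
$$\log C-\mathcal L\le(L-2)t+\mathbb E\langle\mathbf a_y-\mathbb E[\mathbf a_y\mid Y],\mathbf h_{L-1}\rangle.$$
Subtracting $\mathbb E[\mathbf h_{L-1}\mid Y]$ from $\mathbf h_{L-1}$ does not change the last term. Since $\mathbb E\|\mathbf a_y\|^2=\|W_L\|_F^2/C$, Cauchy–Schwarz bounds that term by $\sqrt P\,(2t)^{1-L/2}$. Take $2t=P^{1/L}$, or let $t\downarrow0$ if $P=0$. $\square$

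**Lemma 4.** *Under Assumption 1, for every $\tau>0$ there is a network of width at most $K_\gamma\log N$, with loss at most $Ce^{-\tau}$ on every sample, such that*
$$\prod_l\|W_l\|_F^2\le K_\gamma\,dC\tau^2(\log N)^{L-2}.$$
*Here $K_\gamma$ depends only on $L$ and $\gamma$.*

*Proof.* By [2], for any $n$ points there is $G\in\{\pm k^{-1/2}\}^{k\times d}$, with $k=O(\gamma^{-2}\log n)$, that preserves their squared distances within a factor $1\pm\gamma/4$. Apply this to the points $\pm x_i$ and $\pm\nu_c$. By polarization, their inner products change by at most $\gamma/4$.

Let $W_1$ stack $G$ and $-G$, and let $W_l=I_{2k}$ for $2\le l\le L-1$. Let $\mathbf a_c=(2\tau/\gamma)(G\nu_c,-G\nu_c)$. The logits are $(2\tau/\gamma)\langle G\nu_c,Gx_i\rangle$, so the correct one leads by at least $\tau$. The squared norms are $2d$ for the first layer, $2k$ for each middle layer, and at most $16C\tau^2/\gamma^2$ for the last. $\square$

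### A.2 Proofs of Theorem 4 and Lemma 1

Apply Lemma 4 with $\tau=(B+1)r$, and rescale the layers to equal norms without changing the logits. The loss is at most $C^{-B}\le\lambda_0$. By (1),
$$\min F\le K_0\lambda_0r,$$
where $K_0\ge1$ depends only on $L,B,\gamma$. Set $\lambda_{**}=1/(2\alpha K_0)$. Every network with $F\le\alpha\min F$ then has
$$\mathcal L\le F\le r/2,\qquad \|W_l\|_F^2\le2\alpha K_0(dC)^{1/L}r\quad\text{for all }l.\tag{9}$$
In particular, no layer is zero. For $2\le l\le L-1$, let $\bar q_l=\sum_m\|\mathbf w_{l,m}\|^2q_{l,m}/\|W_l\|_F^2$. Lemma 3, Assumption 2, the bound $\psi\le1$ and the concavity of $\psi$ give
$$(r/L)^L\le P\le\kappa(2\alpha K_0r)^L\psi(\bar q_l).\tag{10}$$
The powers of $r$ cancel. Since $\psi(q)\to0$ as $q\to0$, this proves Theorem 4.

For Lemma 1, take $\alpha=\gamma=\kappa=1$, $d=C$ and $\lambda_*=\lambda_{**}$. At a minimizer $P\le S^2$, so (9) and (10) give (3). For any $\lambda_0$, Lemma 3 shows that a minimizer has $F\ge r+\frac L2(\lambda_0-1)S^{2/L}$. The zero network has $F=r$, so $\lambda_0>1$ forces $S=0$. $\square$

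## B Proof of Theorem 3

We show that selective neurons carry little information. We can therefore replace them by constants, at the price of keeping only $C^{1-O(\eta)}$ classes. A small parallel network then restores the number of classes. This lowers $F$ unless the deleted neurons had little weight.

**Normalization.** Fix a minimizer, with its values of $R$ and $S$. Divide $W_2,\dots,W_{L-1}$ by $R$, and multiply all $\mathbf u_c$ and $\mathbf a_c$ by $\sqrt C/R$. In these units, any network on $C$ classes has logits $z_b(c)=S\langle\mathbf a_b,\mathbf h_{L-1}(c)\rangle$ and objective
$$F=\frac1C\sum_c\phi_c+\mu\sum_{k=2}^{L-1}\|W_k\|_F^2,\qquad \phi_c=\ell_c+\mu(\|\mathbf u_c\|^2+\|\mathbf a_c\|^2),$$
where $\mu=\lambda R^2/2$. With $c$ uniform, the minimizer has $\mathbb E\|\mathbf u_c\|^2=\mathbb E\|\mathbf a_c\|^2=\|W_k\|_F^2=1$. Its objective is $\bar\phi+(L-2)\mu$, where $\bar\phi=\mathbb E\phi_c>0$. By (3),
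$$\bar\phi\le K\mu,\qquad \lambda_0\le K\mu.\tag{11}$$

Fix a hidden layer $l$. Let $\mathcal A$ be its set of neurons with firing rate at most $\varepsilon$, and let $\vartheta$ be their share of its squared weight. Fix $0<\eta<1/(10L)$ and set $t=\eta^2r/2$. We first assume that $C$ is large enough for $2t\ge1$ and $\eta C^\eta\ge1$.

**Step 1: replace $\mathcal A$ by offsets.** Let $\mathbf e_l$ be $\mathbf h_l$ with the coordinates outside $\mathcal A$ set to zero. We construct an observation $Y$ and offsets $\mathbf o_l,\dots,\mathbf o_{L-1}$ that are functions of $Y$. They define
$$\hat{\mathbf h}_k=\mathbf h_k-\mathbf e_k+\mathbf o_k,\qquad \mathbf e_{k+1}=\mathbf h_{k+1}-\sigma(W_{k+1}\hat{\mathbf h}_k).$$
Thus, for fixed $Y$, the vector $\hat{\mathbf h}_l$ does not use $\mathcal A$, and $\hat{\mathbf h}_{k+1}=\sigma(W_{k+1}\hat{\mathbf h}_k)+\mathbf o_{k+1}$.

If $l\ge2$, apply Lemma 2(a) to $\mathbf h_1,\dots,\mathbf h_{l-1}$ in turn, using only the rows in $\mathcal A$ in the last application. This gives $D(\mathbf e_l\mid Y)\le\psi(\varepsilon)(2t)^{1-l}$.

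Then, for $k=l,\dots,L-2$, refine $Y$ by Lemma 2(a) with $\mathbf f=\mathbf e_k$ and $W=W_{k+1}$. When $k=l=1$, use Lemma 2(b) instead. Set $\mathbf o_k=\mathbb E[\mathbf e_k\mid Y]$ for the observation just obtained. Since $\sigma$ is 1-Lipschitz, induction gives
$$\mathbb E\|\mathbf e_{k+1}\|^2\le D(W_{k+1}\mathbf e_k\mid Y)\le2\psi(\varepsilon)(2t)^{-k}.\tag{12}$$
Finally, set $\mathbf o_{L-1}=\mathbb E[\mathbf e_{L-1}\mid Y]$. The final observation satisfies
$$I(c;Y)\le(L-2)t,\qquad \mathbb E\|\mathbf h_{L-1}-\hat{\mathbf h}_{L-1}\|^2\le2\psi(\varepsilon)(2t)^{2-L}.\tag{13}$$

The offsets are small. Writing $\Gamma=\sum_{k=l}^{L-2}\|W_{k+1}\mathbf o_k\|+\|\mathbf o_{L-1}\|$, we claim that
$$\mathbb E\Gamma\le L\sqrt{2\psi(\varepsilon)}.\tag{14}$$
The terms with index above $l$ are covered by (12) and Jensen's inequality. For index $l$, let $\omega_m$ be the norm of row $m$ of $W_l$ if $l\ge2$, and of column $m$ of $W_2$ if $l=1$. In these two cases respectively, $\|\mathbf e_l\|$ and $\|W_2\mathbf e_1\|$ are at most
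$$\|\mathbf u_c\|\Big(\sum_{m\in\mathcal A}\omega_m^2\mathbf 1\{h_{l,m}(c)>0\}\Big)^{1/2}.$$
By Cauchy–Schwarz, this has expectation at most $\sqrt\varepsilon$. Jensen's inequality now gives (14).

**Step 2: select a subset of the classes.** This step is a random coding argument. Given $Y$, call a class $c$ *good* if
$$\Pr(c\mid Y)\le C^{L\eta-1},\quad \|\mathbf a_c\|^2\le\frac1\eta,\quad S\|\mathbf h_{L-1}(c)-\hat{\mathbf h}_{L-1}(c)\|\le\eta^{3/2}r,\quad \Gamma\le\eta^{L+1}.$$
We bound the four failure probabilities by Markov's inequality.

- The variable $\log(C\Pr(c\mid Y))$ has mean $I(c;Y)$. Its negative part has mean at most one, because $x\log(1/x)\le1$. The first condition thus fails with probability at most $((L-2)t+1)/(L\eta r)\le\eta$.
- The second fails with probability at most $\eta$.
- By (13) and $S^2\le Kr^L$, the third fails with probability at most $K\psi(\varepsilon)\eta^{1-2L}$.
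- By (14), the fourth fails with probability at most $L\sqrt{2\psi(\varepsilon)}\,\eta^{-L-1}$.

Choose $\varepsilon$, depending only on $\eta,L,B$, so that the last two bounds are at most $\eta$. Then $c$ is good with probability at least $1-4\eta$.

Let $n=C^{1-(L+2)\eta}$. Given $Y$, put each good class into a set $\mathcal T$ independently, with probability $n\Pr(c\mid Y)\le C^{-2\eta}$. For $c\in\mathcal T$, let $\hat\ell_c$ be the cross-entropy of the logits $S\langle\mathbf a_b,\hat{\mathbf h}_{L-1}(c)\rangle$, $b\in\mathcal T$. Each of these differs from $z_b(c)$ by at most $\eta r$. By Jensen's inequality,
$$\mathbb E[\hat\ell_c\mid Y,\ c\in\mathcal T]\le\log\Big(1+C^{-2\eta}e^{2\eta r}\sum_{b\ne c}e^{z_b(c)-z_c(c)}\Big)=\ell_c.$$
Let $\hat\phi_c$ be $\phi_c$ with $\ell_c$ replaced by $\hat\ell_c$. Then $\mathbb E|\mathcal T|\ge(1-4\eta)n$ and $\mathbb E\sum_{c\in\mathcal T}\hat\phi_c\le n\bar\phi$. So some outcome of $(Y,\mathcal T)$ satisfies
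$$|\mathcal T|-\frac{1-5\eta}{\bar\phi}\sum_{c\in\mathcal T}\hat\phi_c\ge\eta n.$$
Fix this outcome. It has
$$|\mathcal T|\ge\eta n,\qquad \frac1{|\mathcal T|}\sum_{c\in\mathcal T}\hat\phi_c\le\frac{\bar\phi}{1-5\eta}.\tag{15}$$
Since $\mathcal T$ is nonempty, it also has $\Gamma\le\eta^{L+1}$.

**Step 3: implement the offsets.** Keep only the classes in $\mathcal T$ and delete the neurons in $\mathcal A$. This lowers $\sum_{k=2}^{L-1}\|W_k\|_F^2$ by at least $\vartheta$, through the rows of $W_l$ if $l\ge2$ and the columns of $W_2$ if $l=1$. No $\|\mathbf u_c\|$ or $\|\mathbf a_c\|$ increases.

Add a chain of one new neuron per hidden layer. The first has weight $\eta$ from every input, and each later one has weight $\eta$ from its predecessor. The chain neuron of layer $k$ then has activation $\eta^k$ on every class.

For $l\le k\le L-2$, connect it to the old neurons of layer $k+1$ with weights $W_{k+1}\mathbf o_k/\eta^k$. Connect the last chain neuron to output $b\in\mathcal T$ with weight $\langle\mathbf a_b,\mathbf o_{L-1}\rangle/\eta^{L-1}$. Here $W_{k+1}$ and $\mathbf a_b$ are taken before the deletion.

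The resulting network has exactly the losses $\hat\ell_c$. Each added vector or entry has norm at most $\eta$, so the chain adds at most $2L\eta^2\mu$ to the objective.

**Step 4: restore the number of classes.** Let $J=\lceil C^{(L+3)\eta}\rceil$. Then $J|\mathcal T|\ge C$, $2\le J\le C$ and $\log J\le K\eta r$.

Apply Lemma 4 to $J$ orthonormal classes with $\tau=(B+2)r$. This gives an auxiliary network with loss at most $\lambda_0/C$ on each class. Divide its last layer by $S$ to express its logits in our units. Its weights, marked by primes, satisfy
$$\Big(\frac1J\sum_j\|\mathbf u_j'\|^2\Big)\Big(\frac1J\sum_j\|\mathbf a_j'\|^2\Big)\prod_{k=2}^{L-1}\|W_k'\|_F^2\le\frac{K\eta^{L-2}r^L}{S^2}\le K\eta^{L-2},$$
by the lower bound in (3). After rescaling its layers, each of these $L$ factors is at most $K\eta^{1-2/L}\le K\eta^{1/3}$. This step uses $L\ge3$.

Run the two networks in parallel on the class set $\mathcal T\times[J]$. Class $(c,j)$ receives the concatenated first-layer columns and the concatenated output rows of $c$ and $j$, and the middle layers are block diagonal. The logits add, so the softmax factorizes and the losses add.

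Keep the $C$ pairs with the smallest values of $\phi$. Their average is at most the average over all pairs, and removing the other outputs only lowers their losses. By (15), we obtain a network on $C$ classes with objective at most
$$\frac{\bar\phi}{1-5\eta}+\frac{\lambda_0}C+\mu\left(L-2-\vartheta+K\eta^{1/3}\right).$$
This cannot be smaller than the minimum $\bar\phi+(L-2)\mu$. By (11),
$$\vartheta\le K\left(\eta^{1/3}+1/C\right).$$

Given $\delta$, choose $\eta$ and then $C_0$ so that the argument applies and gives $\vartheta\le\delta$ for all $C\ge C_0$. Finally, decrease $\varepsilon$ so that $\varepsilon<1/C_0$. For $C<C_0$, every neuron has firing rate at least $1/C>\varepsilon$, so $\mathcal A$ is empty. $\square$
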